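# A Short Convergence Proof for the Approximated-SAEM. Averaging Lower Bounds Instead of Differentiating the M-Step

Claude

*Autonomous unpublished manuscript*

**Abstract—** The approximated-SAEM of Allassonnière and Chevallier is a stochastic EM algorithm that samples from an approximation of the posterior distribution. Their main theorem states that its iterates approach the stationary points of the likelihood almost surely, for curved exponential families with Robbins–Monro step sizes, vanishing bias and statistics that stay in a compact set. We give a direct proof, which averages the lower bounds of the EM algorithm and applies one elementary lemma on real sequences three times. It needs no mean field, no Hessian and no convergence theorem for stochastic approximation. Like the original proof, it uses a summability condition on second moments and the Sard property of the likelihood. The printed hypotheses are too weak to give these two conditions, and we show by examples that neither can be dropped.

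**Index Terms—** EM-like algorithm, stochastic approximation, biased sampling, minorization, almost sure convergence.

## 1 Introduction

The expectation-maximization (EM) algorithm [1] maximizes the likelihood of an incomplete data model through conditional expectations, which often have no closed form. Delyon, Lavielle and Moulines [2] replaced them by running averages of simulations, which gives the SAEM algorithm. Since exact simulation may also be out of reach, Allassonnière and Chevallier [3] allowed the sampling distribution to be only asymptotically correct. They named this procedure the approximated-SAEM, and their Theorem 2.1 establishes its convergence.

Their proof delegates its two main steps to [2]. Lemma 2 of [2] shows that the likelihood, composed with the M-step, yields a Lyapunov function for the mean field of the recursion. This takes Fisher's identity, the derivative of the M-step and the sign of a Hessian. Theorem 2 of [2], a general result on Robbins–Monro procedures, then turns the Lyapunov property into convergence. The same Lyapunov function underlies the analysis of the online EM [4] and of recent variational schemes [5]. The second step can be based instead on the results of [6] or on the ODE method [7], but the first is then still required.

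Another line of work regards EM as the maximization of a lower bound, following Neal and Hinton [8]. Mairal [9] proved the convergence of stochastic majorization-minimization by following the optimal value of an averaged surrogate, and his argument is the closest to ours. It assumes strongly convex surrogates, unbiased independent samples and a stronger step-size condition, so it does not cover the approximated-SAEM. Dieuleveut, Fort, Hegazy and Wai [10] describe the SAEM as a surrogate method of this kind.

We average the *exact* EM lower bounds along the path of the *approximate* algorithm. The average stays below the log-likelihood whatever the sampling errors. The increments of its maximum are controlled by the definition of a maximum, with no Taylor expansion. A lemma on real sequences then replaces both results of [2].

Several devices are borrowed. The averaged surrogate and the comparison of its successive optimal values come from [8], [9]. Removing the noise through an auxiliary sequence is standard; see for instance [11]. Our lemma is a discrete variant of the fluctuation lemma [12], proved by the level-crossing reasoning familiar from [2]. The use of Sard's theorem also comes from [2], and the quadratic penalty in the last step is the usual way of making a maximum strict. The contribution is their combination into a short proof.

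Section 2 gives the hypotheses, the theorem and its proof. Section 3 compares the proof with the earlier one. Appendix A recalls Sard's theorem. Appendix B, on which the proof does not depend, shows that two hypotheses of [3] cannot be taken literally.

## 2 Maximum Likelihood Estimation with Approximate Sampling

The observation $y$ is fixed throughout. The latent variable $z$ lies in $\mathcal Z\subset\mathbb R^{n_z}$, which carries a $\sigma$-finite measure $\mu$, and the parameter $\theta$ lies in $\Theta\subset\mathbb R^{n_\theta}$. The complete likelihood $q(y,z;\theta)$ defines the observed likelihood and the posterior density:
$$\ell(\theta)=\int_{\mathcal Z}q(y,z;\theta)\,\mathrm d\mu(z)\in(0,\infty),\qquad q(z|y;\theta)=\frac{q(y,z;\theta)}{\ell(\theta)}.$$
We write $f=\log\ell$ and $\mathcal L=\{\theta\in\Theta:\nabla\ell(\theta)=0\}$.

### 2.1 The Model and the Algorithm

Let $\tilde q_k(\cdot;\theta)$, $k\ge1$, be probability densities with respect to $\mu$. We keep the labels of [3].

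**(M1\*)** The sets $\Theta$ and $\mathcal S\subset\mathbb R^{n_s}$ are open, and
$$q(y,z;\theta)=\exp L(S(z),\theta),\qquad L(s,\theta)=-\psi(\theta)+\langle s\,|\,\phi(\theta)\rangle .$$
The statistic $S$ is Borel, the convex hull of its range lies in $\mathcal S$, and it is integrable under every $q(\cdot|y;\theta)$ and every $\tilde q_k(\cdot;\theta)$.

**(M2)** The maps $\psi:\Theta\to\mathbb R$ and $\phi:\Theta\to\mathbb R^{n_s}$ are $C^2$.

**(M3)** The map $\bar s(\theta)=\int S(z)\,q(z|y;\theta)\,\mathrm d\mu(z)$ is $C^1$.

**(M4)** The function $\ell$ is $C^1$ and can be differentiated under the integral sign.

**(M5)** There is a $C^1$ map $\hat\theta:\mathcal S\to\Theta$ such that $\hat\theta(s)$ maximizes $L(s,\cdot)$ for every $s\in\mathcal S$.

Starting from $(s_0,\theta_0)$, the approximated-SAEM iterates
$$\tilde z_k\sim\tilde q_k(\cdot;\theta_{k-1}),\qquad s_k=s_{k-1}+\gamma_k\big(S(\tilde z_k)-s_{k-1}\big),\qquad\theta_k=\hat\theta(s_k).\tag{1}$$

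### 2.2 Convergence Toward Stationary Points

The following hypotheses of [3] concern the algorithm.

**(SAEM1)** $\gamma_k\in[0,1]$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

**(SAEM3\*)** Conditionally on the past $\mathcal F_{k-1}$, the variable $\tilde z_k$ has density $\tilde q_k(\cdot;\theta_{k-1})$.

**(A)** $\int S(z)\,\tilde q_k(z;\theta)\,\mathrm d\mu(z)\to\bar s(\theta)$ uniformly on compact subsets of $\Theta$.

**(B)** Almost surely, $(s_k)_{k\ge1}$ stays in a compact subset of $\mathcal S$, which may depend on the outcome.

Two more hypotheses appear in [3], namely (SAEM4\*) and (SAEM2). The proof there uses them to assert the following two properties, respectively.

**(C)** Almost surely, $\sum\gamma_k^2\sigma_k^2<\infty$, where $\sigma_k^2=\int\|S(z)\|^2\,\tilde q_k(z;\theta_{k-1})\,\mathrm d\mu(z)$.

**(D)** The set $\ell\big(\mathcal L\cap\hat\theta(\mathcal S)\big)$ has empty interior.

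We assume (C) and (D) directly, because the printed hypotheses need a correction.

- As printed, (SAEM4\*) only asks each integral $\int\|S\|^2\tilde q_k(\cdot;\theta)\,\mathrm d\mu$ to be finite. It gives (C), through (B) and (SAEM1), once the bound is understood to be uniform in $k$ and locally uniform in $\theta$.
- Hypothesis (SAEM2) is announced in [3] as unchanged from [2], where it asks $\ell$ and $\hat\theta$ to be $n_s$ times differentiable. This gives (D) by Sard's theorem (Appendix A). The printed text asks instead that $\psi$ and $\phi$ be $m$ times differentiable, with $m$ unspecified.

With either printed wording in place of the corresponding property, the statement is false (Appendix B). The next theorem is therefore Theorem 2.1 of [3], under the conditions that its own proof uses.

**Theorem 2.1.** *Assume (M1\*), (M2–5), (SAEM1), (SAEM3\*) and (A)–(D). Then, with probability 1,*
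$$\lim_{k\to\infty}d(\theta_k,\mathcal L)=0,$$
*and $\ell(\theta_k)$ converges. Of the regularity in (M2–5), it is enough that $\psi$, $\phi$ and $\ell$ be differentiable and that $\bar s$ and the maximizer $\hat\theta$ be continuous.*

No rate is imposed in (A), the step sizes need not be monotone, and $L(s,\cdot)$ may have several maximizers. The proof rests on the following lemma.

**Lemma 2.2.** *Let $\gamma_k\ge0$, $\gamma_k\to0$ and $\sum\gamma_k=\infty$. Let $(x_k)$ and $(d_k)$ be bounded real sequences such that*
$$x_{k+1}\ge x_k+\gamma_{k+1}d_k .$$
*For every $c\in[\liminf x_k,\limsup x_k]$, there is a subsequence along which $x_k\to c$ and $\limsup d_k\le0$.*

*Proof.* Otherwise there is $\varepsilon>0$ such that, for all large $k$, $|x_k-c|<2\varepsilon$ implies $d_k\ge\varepsilon$. For large $k$ we also have $x_{k+1}\ge x_k-\varepsilon$. Since $\limsup x_k\ge c$, the sequence exceeds $c-2\varepsilon$ at some such index. It then gains at least $\varepsilon\gamma_{k+1}$ per step while it is below $c+2\varepsilon$, so it reaches $[c+2\varepsilon,\infty)$. From there it loses at most $\varepsilon$ in one step, and from $[c+\varepsilon,c+2\varepsilon)$ it cannot decrease. Hence $\liminf x_k\ge c+\varepsilon$, a contradiction. □

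*Proof of Theorem 2.1.* Write $S(\tilde z_k)=\bar s(\theta_{k-1})+r_k+e_k$, where $e_k=S(\tilde z_k)-\mathbb E[S(\tilde z_k)|\mathcal F_{k-1}]$. For each integer $N$, the terms
$$\gamma_ke_k\,\mathbf 1\Big\{\sum_{j\le k}\gamma_j^2\sigma_j^2\le N\Big\}$$
are the increments of a martingale bounded in $L^2$. So $\sum\gamma_ke_k$ converges almost surely, by (C). Fix an outcome for which this series converges and (B) holds. Then $(\theta_k)$ stays in a compact subset of $\Theta$, and $r_k\to0$ by (A). The rest of the proof is deterministic.

Let $H(\eta)=f(\eta)-L(\bar s(\eta),\eta)$, a continuous function on $\Theta$. Jensen's inequality gives
$$f(\theta)-f(\eta)=\log\int e^{L(S(z),\theta)-L(S(z),\eta)}\,q(z|y;\eta)\,\mathrm d\mu(z)\ \ge\ L(\bar s(\eta),\theta)-L(\bar s(\eta),\eta).$$
Thus $g_k=L(\bar s(\theta_k),\cdot)+H(\theta_k)$ satisfies $g_k\le f$. Average these lower bounds:
$$G_0=g_0,\qquad G_{k+1}=(1-\gamma_{k+1})G_k+\gamma_{k+1}g_k .$$
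As $L$ is affine in $s$,
$$G_k=L(t_k,\cdot)+h_k\le f,\qquad t_{k+1}=t_k+\gamma_{k+1}v_k,\qquad v_k=\bar s(\theta_k)-t_k.\tag{2}$$
Here $(t_k,h_k)$ is a convex combination of the points $(\bar s(\theta_j),H(\theta_j))$, so $t_k$, $h_k$ and $v_k$ are bounded.

**Step 1: $s_k-t_k\to0$.** Let $R_k=\sum_{j>k}\gamma_je_j$, which tends to $0$, and let $u_k=s_k-t_k+R_k$. By (1) and (2),
$$u_{k+1}=(1-\gamma_{k+1})u_k+\gamma_{k+1}(r_{k+1}+R_k).$$
So the lemma applies to the sequences $-\|u_k\|$ and $\|u_k\|-\|r_{k+1}+R_k\|$. With $c=-\limsup\|u_k\|$, it gives $\limsup\|u_k\|\le0$.

**Step 2: the maximum of $G_k$.** By Step 1, after discarding finitely many indices, $(t_k)$ stays in a compact subset of $\mathcal S$. The function $G_k$ is maximal at $\eta_k=\hat\theta(t_k)$. The sequences $w_k=G_k(\eta_k)$ and $d_k=g_k(\eta_k)-w_k$ are bounded, and
$$w_{k+1}\ge G_{k+1}(\eta_k)=w_k+\gamma_{k+1}d_k.\tag{3}$$
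We claim the following.

> $(\star)$ If $t_k\to t$, $w_k\to w$ and $\limsup d_k\le0$ along a subsequence, then $\eta=\hat\theta(t)$ lies in $\mathcal L$ and $f(\eta)=w$.

Along this subsequence, $\theta_k$ and $\eta_k$ both tend to $\eta$. Hence $d_k\to f(\eta)-w$, and $f(\eta)\le w$. Moreover $G_k$ converges pointwise to $G=w+L(t,\cdot)-L(t,\eta)$, so $G\le f$ by (2). It follows that $f(\eta)=w=G(\eta)$. The point $\eta$ thus minimizes $f-G$ and maximizes $G$, whence $\nabla f(\eta)=\nabla G(\eta)=0$.

**Step 3: $(w_k)$ converges.** Let $c\in[\liminf w_k,\limsup w_k]$. Apply the lemma to (3), and refine the subsequence so that $t_k$ converges. By $(\star)$, $e^c\in\ell(\mathcal L\cap\hat\theta(\mathcal S))$. By (D), the interval of such $c$ is a single point $w$.

**Step 4: every cluster point is stationary.** Let $t$ be a cluster point of $(s_k)$, hence of $(t_k)$. Put $x_k=w_k-\|t_k-t\|^2$, so that $\limsup x_k=w$. By (2) and (3),
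$$x_{k+1}\ge x_k+\gamma_{k+1}\big(d_k-2\langle t_k-t\,|\,v_k\rangle-\gamma_{k+1}\|v_k\|^2\big).$$
Apply the lemma with $c=w$. Along the resulting subsequence $x_k\to w$, which forces $t_k\to t$. The last two terms in the parentheses then tend to $0$, so $\limsup d_k\le0$ along it. By $(\star)$, $\hat\theta(t)\in\mathcal L$ and $f(\hat\theta(t))=w$.

By (B), every cluster point of the relatively compact sequence $(\theta_k)$ is such a point $\hat\theta(t)$. Therefore $d(\theta_k,\mathcal L)\to0$ and $\ell(\theta_k)\to e^w$. □

## 3 Discussion and Perspective

The proof uses two outside facts: Jensen's inequality and the convergence of martingales bounded in $L^2$. Sard's theorem serves only to check (D), as in [2] and [3]. The table shows what replaces each part of the earlier argument.

| Task | In [3], through [2] | Here |
|---|---|---|
| Ascent property | Fisher's identity, derivative of the M-step, sign of a Hessian | Inequality (3) |
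| Passage to discrete time | Linearization of the Lyapunov function along the iterates | Not needed |
| Identifying stationary points | Zeros of the derivative of the Lyapunov function along the mean field | A lower bound touches $f$ at its own maximum |
| Convergence | General theorem on Robbins–Monro procedures | Lemma 2.2 |

The simplification is visible in the hypotheses. The proof takes a derivative only once, at the end of Step 2. It therefore applies when $\hat\theta$ is merely continuous, where the gradient of $\ell\circ\hat\theta$ required by the earlier argument need not exist.

The sampling enters only through the conclusion $s_k-t_k\to0$ of Step 1. For another sampler, such as a Markov chain, this is the one statement to prove again, provided (B) and (D) hold. Like Theorem 2.1 of [3], our result concerns stationary points. It does not assert that they are local maxima.

## Appendix A. Sard's Theorem and Condition (D)

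**Theorem A.1** (Morse [13], Sard [14]). *Let $U\subset\mathbb R^n$ be open, and let $F:U\to\mathbb R$ be $C^1$ and $n$ times differentiable. Then $F(\{\nabla F=0\})$ has Lebesgue measure zero.*

The classical statement assumes that $F$ is $C^n$. For $n\ge2$, continuity of the last derivative is unnecessary by [15, Theorem 1.6].

Under (M1\*) and (M2–5), condition (D) thus holds in each of the following cases.

1. *The maps $\ell$ and $\hat\theta$ are $n_s$ times differentiable*, which is (SAEM2) of [2]. If $\hat\theta(s)\in\mathcal L$, then $s$ is a critical point of $\ell\circ\hat\theta$, and Theorem A.1 applies to this function.
2. *The function $\ell$ is $n_\theta$ times differentiable.* Theorem A.1 applies to $\ell$.
3. *The printed (SAEM2) holds with $m\ge n_\theta$, and $\lambda\mapsto\int e^{\langle S|\lambda\rangle}\mathrm d\mu$ is finite on a neighborhood of $\phi(\Theta)$*, as happens for bounded $S$. This Laplace transform is smooth in the interior of its domain, so we are in case 2.

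## Appendix B. Conditions (C) and (D) Cannot Be Dropped

Both examples satisfy (M1\*), (M2–5), (SAEM1), (SAEM3\*), (A) and (B) as stated in Section 2, together with the printed (SAEM2) and (SAEM4\*). The first also satisfies (D), and the second (C). In both, almost surely, $d(\theta_k,\mathcal L)$ does not tend to $0$. Factors free of $\theta$ are absorbed in $\mu$, and auxiliary notation is local to each example.

### B.1 Finite Second Moments Are Not Enough

Let $z\sim\mathcal N(\theta,1)$ and $y|z\sim\mathcal N(z,1)$, and observe $y=0$. Then $S(z)=z$, $\hat\theta(s)=s$, the posterior is $\mathcal N(\theta/2,1/2)$, and $\mathcal L=\{0\}$. Take $\gamma_k=1/k$ and $s_0=\theta_0=0$.

Let $N_k\sim\mathcal N(0,1/2)$ and, for $k\ge2$, $J_k\sim\mathrm{Bernoulli}(1/(k\log k))$, all independent. If $J_k=1$ and $|\theta_{k-1}|\le1$, draw $\tilde z_k$ uniformly in $[k,k+1]$ and call this step a jump. Otherwise set $\tilde z_k=\theta_{k-1}/2+N_k$. All moments are finite. The bias is at most $(k+2)/(k\log k)$, so (A) holds.

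The tails $R_k=\sum_{j>k}\gamma_jN_j$ are almost surely bounded. After a jump, $|\theta_k|\le2$. After any other step, $\theta_k+R_k$ is a convex combination of $\theta_{k-1}+R_{k-1}$ and $R_{k-1}$. This proves (B).

By the Borel–Cantelli lemma, $J_k=1$ infinitely often. If $\theta_k\to0$, there are therefore infinitely many jumps. Each gives $\theta_k\ge1-|\theta_{k-1}|$, a contradiction.

### B.2 Smoothness of ψ and ϕ Is Not Enough

We use Hajłasz's form [16] of Whitney's example [17]. By Assouad's theorem [18], there are $n$ and $\Gamma:[-1,1]\to\mathbb R^n$ with $\|\Gamma(p)-\Gamma(p')\|\asymp|p-p'|^{1/5}$. On this arc, the function $u(\Gamma(p))=p$ satisfies $|u(x)-u(x')|=O(\|x-x'\|^5)$. By Whitney's extension theorem [15, Corollary 2.1], it extends to $u\in C^4(\mathbb R^n)$ with $\nabla u=0$ on the arc.

*The model.* Write $\theta=(x,v)\in\Theta=\mathbb R^n\times\mathbb R$. Let $F$ be a compactly supported $C^4$ function equal to $u(x)v+v^2/2-v^4/4$ near $\Gamma([-1,1])\times[-3,3]$. Put $\ell=\frac12+\varepsilon F$, with $\varepsilon>0$ so small that $\kappa=(1-\Delta/2)^2\ell$ takes values in $[\frac14,\frac34]$.

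The latent variable is $z=(\xi,\tau)$, where $\tau>0$ has density $\tau e^{-\tau}$ and $\xi|\tau\sim\mathcal N(\theta,\tau I)$. Let $y|z\sim\mathrm{Bernoulli}(\kappa(\xi))$, and observe $y=1$. Then
$$S=(\xi/\tau,\,1/\tau),\quad\psi=0,\quad\phi(\theta)=(\theta,-\|\theta\|^2/2),\quad\mathcal S=\Theta\times(0,\infty),\quad\hat\theta(a,b)=a/b .$$
If $P_\tau$ denotes convolution with $\mathcal N(0,\tau I)$, the Fourier transform gives $\int_0^\infty\tau^je^{-\tau}P_\tau\,\mathrm d\tau=(1-\Delta/2)^{-j-1}$ for $j=0,1$. So the observed likelihood is $\ell$, and
$$\beta(\theta):=\mathbb E_\theta[1/\tau\,|\,y]=\frac{(1-\Delta/2)\ell(\theta)}{\ell(\theta)}\in[\tfrac13,3],\qquad\mathbb E_\theta[(\xi-\theta)/\tau\,|\,y]=\nabla f(\theta).$$
The second identity is differentiation under the integral. It is valid because the gradient of the Gaussian kernel has $L^1$ norm $O(\tau^{-1/2})$. Hence $\bar s=(\beta\theta+\nabla f,\beta)$ is $C^1$, and (M2–5) hold with polynomial $\psi$ and $\phi$.

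*The sampler.* Take $\gamma_k=\gamma/k$ with $\gamma$ small. Let a deterministic point $\zeta_k$ go back and forth along polygonal approximations of the arc. In sweep $j=j_0,j_0+1,\dots$, it follows the polygonal line with vertices $\Gamma(i/j)$, $|i|\le j$, by steps of length $\gamma_k/j$, shortened so as to stop at each vertex. Each sweep ends, since $\sum\gamma_k=\infty$. If $p_k$ is the parameter of the last vertex visited, then $\zeta_k-\Gamma(p_k)\to0$. Set
$$\delta_1=8/j_0,\qquad\delta_{k+1}=(1-\gamma_k/8)\delta_k+\|\zeta_{k+1}-\zeta_k\|,\qquad U_k=\{\|x-\zeta_k\|\le\delta_k,\ |v|\le3\}.$$
Then $0<\delta_k\le8/j_0$, and $\delta_k\to0$ as in Step 1. Choose $j_0$ so large that $\delta_k\le\min(\varepsilon,\frac16)$ and that, near every $U_k$, the formula for $F$ holds and $|u|\le2$.

Let $m_k(\theta)=(\zeta_k-x,\partial_vf(\theta))$ on $U_k$, and $m_k=\nabla f$ elsewhere. Under $\tilde q_k(\cdot;\theta)$, let $((\xi-\theta)/\tau,1/\tau)$ be uniform in the ball of radius $\delta_k/2$ centered at $(m_k(\theta),\beta(\theta))$. The bias $(m_k-\nabla f,0)$ tends to $0$ uniformly, because $\nabla_xf$ vanishes on $\Gamma([-1,1])\times[-3,3]$. So (A) holds. The sampled statistics are bounded uniformly in $k$ and locally uniformly in $\theta$.

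*The iterates.* Start from $\theta_0=(\zeta_1,0)$ and $s_0=(\theta_0,1)$. The last coordinate $b_k$ of $s_k$ stays in $[\frac14,4]$, and (1) becomes
$$\theta_k=\theta_{k-1}+\alpha_k\big(m_k(\theta_{k-1})+\rho_k\big),\qquad\alpha_k=\gamma_k/b_k,\qquad\|\rho_k\|\le\delta_k/2 .$$
For small $\gamma$, we have $\alpha_k\le1$ and all steps have length at most $1$. We check by induction that $\theta_k=(x_k,v_k)\in U_{k+1}$. First,
$$\|x_k-\zeta_{k+1}\|\le(1-\alpha_k/2)\delta_k+\|\zeta_{k+1}-\zeta_k\|\le\delta_{k+1}.$$
Second, for $2\le|v|\le3$, the drift $\partial_vf=\varepsilon(u+v-v^3)/\ell$ points toward $0$ and exceeds $\delta_k/2$ in size, so $|v_k|\le3$. Thus (B) and (C) hold, and $u(x_k)-p_k\to0$.

Suppose that $d(\theta_k,\mathcal L)\to0$. Then $\partial_v\ell(\theta_k)\to0$, so $v_k^3-v_k-p_k\to0$. During a late sweep in which $p_k$ increases from $-1$ to $1$, the coordinate $v_k$ goes from below $-1$ to above $1$ by vanishing steps. It passes near $-\frac12$ and later near $\frac12$. So $p_k$ is near $\frac38$ and later near $-\frac38$, which contradicts its monotonicity during the sweep.
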